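\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{microtype}

\providecommand{\R}{\mathbb{R}}
\providecommand{\Id}{\mathrm{Id}}
\providecommand{\dd}{\mathrm{d}}
\providecommand{\tr}{\mathrm{tr}}
\providecommand{\RIG}{\mathrm{RIG}}
\providecommand{\dv}{\operatorname{div}}
\providecommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Curvature Restores Uniqueness: An Axiomatic Characterisation of Riemannian Integrated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Curvature Restores Uniqueness}
\institute{}
\maketitle

\begin{abstract}
In Euclidean space, infinitely many attribution methods are sensitive, complete, and change sign when input and base-point are exchanged. We prove that on spheres and hyperbolic spaces of dimension at least three there is exactly one: Riemannian Integrated Gradients (RIG). Linearity, monotonicity, isometry invariance and integration along a path are not assumed. In the same dimensions, uniqueness holds locally on every real-analytic manifold with nowhere vanishing sectional curvature, and it holds locally on a symmetric space if and only if the rank is one.
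\end{abstract}

\section{Introduction}
An explanation of a neural network can rarely be compared with a ground truth, so attribution methods are commonly justified by axioms. The justification is strongest when the axioms leave only one method. Integrated Gradients (IG) was introduced with such a claim \cite{sundararajan}, but counterexamples were later found \cite{lerma,lundstrom22}. Sensitivity and Completeness hold along every path from the base-point to the input, and further axioms are needed to select the straight line.

In Euclidean space, suitable axioms come from the theory of cost sharing \cite{billera,young}. Lundstrom and Razaviyayn \cite{lundstrom23} characterise IG using invariance under rescaling of coordinates, proportionality, or a monotonicity that compares different coordinates. Other uniqueness results take integration along a path as their starting point. Salek and Enguehard \cite{salek} characterise, among path methods, the geodesics of a metric induced by the network. Zhang et al.\ \cite{zhang} characterise the attribution along a path that has already been chosen.

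Data often has a non-Euclidean geometry \cite{ganea}, and attribution methods have been adapted to it \cite{zaher}. Costanza and Simpson \cite{costanza} define Riemannian Integrated Gradients (RIG) on an abstract manifold, and verify the axioms for RIG and for its analogues along all other paths. This leaves open whether anything distinguishes RIG. The Euclidean characterisations rely on linear coordinates, and to our knowledge no characterisation of RIG has been given on any curved space.

In this work, we show that curvature itself selects the method. We use a quantitative form of Sensitivity, Completeness, and the requirement that exchanging input and base-point reverses the sign of the explanation. In $\R^n$ these axioms allow any path. On spheres and hyperbolic spaces of dimension $n \geq 3$ they allow only RIG, among all attribution methods, linear or not. The reason is holonomy. A feature can be carried to a third point either from the input or from the base-point, and the two results differ by the holonomy of a triangle. The axioms force a method to respect both, and we prove that this confines it to the geodesic.

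The article is organised as follows. Section 2 discusses the Euclidean axioms. Section 3 states their Riemannian form and the main results: Theorem \ref{thm:global} gives global uniqueness in constant non-zero curvature, and Theorem \ref{thm:local} gives local uniqueness in variable curvature. The proofs occupy Sections 3.1--3.3. In Section 3.4, Theorem \ref{thm:rank} settles local uniqueness for all symmetric spaces of dimension at least three, and we show that this bound on the dimension and each axiom are needed.

\section{Attribution Axioms on Euclidean Space}
In this section, we state the three axioms in $\R^n$ and observe how little they determine. Following \cite{costanza}, every unit vector $u$ is a feature. A method assigns to it a number $A_u(p,o,F)$, where $p$ is the point to explain, $o$ is the base-point and $F$ is a smooth network.

\begin{enumerate}
\item[\textbf{S}] Sensitivity: $A_u(p,o,0)=0$, and there are a constant $c$ and a compact set $K$, depending on $(p,o)$, such that
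$|A_u(p,o,F)-A_u(p,o,G)| \leq c \sup_K |\partial_u (F-G)|$.
\item[\textbf{C}] Completeness: $\sum_i A_{u_i}(p,o,F) = F(p)-F(o)$ for every orthonormal basis $u_1,\dots,u_n$.
\item[\textbf{R}] Reversal: $A_u(p,o,F) = -A_u(o,p,F)$.
\end{enumerate}

Axiom \textbf{S} asks that $A_u$ be a Lipschitz function of $\partial_u F$. It implies the usual Sensitivity axiom, that $A_u=0$ whenever $\partial_uF=0$. Axiom \textbf{R} is not among the axioms of \cite{costanza}. It is the additive form of the time reversal test for index numbers \cite{fisher}.

For any smooth curve $\beta:[0,1]\to\R^n$ from $o$ to $p$, the path method
\begin{equation}\label{eq:path}
A_u(p,o,F)=\int_0^1 \partial_uF(\beta(t))\,\ip{\beta'(t)}{u}\;\dd t
\end{equation}
satisfies all three axioms, provided that the reversed curve is used for $(o,p)$.

\begin{remark}
Adding linearity and isometry invariance does not give uniqueness. The average of (\ref{eq:path}) over all semicircles with diameter $[o,p]$ has both properties. Take $o=0$ and $p=e$ a unit vector, and write $x=te+y$ with $y\perp e$. For $F=t|y|^2$, this method assigns $\int_0^1t(1-t)\,\dd t=1/6$ to the feature $e$, whereas IG assigns $0$.
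\end{remark}

\section{Uniqueness of Attributions on Riemannian Manifolds}
In this section, we carry the axioms over to a complete connected Riemannian manifold $(M,g)$ of dimension $n$ and prove the uniqueness theorems.

Let $M_p$ be the complement of the cut locus of $p$. For $x\in M_p$, let $P_{px}:T_pM\to T_xM$ be parallel transport along the minimising geodesic. A vector $u\in T_pM$ extends to the smooth vector field
\[
u^p(x)\coloneqq P_{px}u,\qquad x\in M_p,
\]
which plays the role of the constant field $\partial_u$. We call a pair $(p,o)$ \emph{regular} if $o\in M_p$ and $o\neq p$. This condition is symmetric, and holds for almost every pair.

\begin{definition}
An attribution method assigns a real number $A_u(p,o,F)$ to each regular pair $(p,o)$, unit vector $u\in T_pM$ and network $F\in C^\infty(M)$.
\end{definition}

As in \cite{costanza}, the attribution of $u$ does not depend on how $u$ is completed to a basis. We say that $A$ \emph{satisfies the axioms at} $(p,o)$ if the following hold for both $(p,o)$ and $(o,p)$, for all networks and all unit vectors.

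\begin{enumerate}
\item[\textbf{S}] Sensitivity: $A_u(p,o,0)=0$, and there are a constant $c$ and a compact set $K\subset M_p$, depending on $(p,o)$, such that
\[
|A_u(p,o,F)-A_u(p,o,G)| \leq c\, \sup\nolimits_K |u^p (F-G)|.
\]
\item[\textbf{C}] Completeness: $\sum_i A_{u_i}(p,o,F) = F(p)-F(o)$ for every orthonormal basis $u_1,\dots,u_n$ of $T_pM$.
\item[\textbf{R}] Reversal: $A_u(p,o,F) = -A_{P_{po}u}(o,p,F)$.
\end{enumerate}

In $\R^n$ these are the axioms of Section 2. We say that $A$ is \emph{confined} to a set $U$ at $(p,o)$ if the compact sets for both $(p,o)$ and $(o,p)$ can be chosen inside $U$.

Let $\gamma:[0,1]\to M$ be the minimising geodesic from $p$ to $o$. The method of \cite{costanza} is
\begin{equation}\label{eq:rig}
\RIG_u(p,o,F)=-g(u,\gamma'(0))\int_0^1 (u^pF)(\gamma(t))\;\dd t .
\end{equation}
It satisfies \textbf{S} with $K=\gamma([0,1])$. Summing over a basis gives $-\int_\gamma\dd F$, which is \textbf{C}. Reversing $\gamma$ changes the sign of the first factor and preserves the integral, which is \textbf{R}. Our main results are converses.

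\begin{theorem}\label{thm:global}
Let $M$ be a round sphere or a hyperbolic space of dimension $n\geq3$. If an attribution method satisfies the axioms at a regular pair, then it coincides with $\RIG$ at that pair. In particular, $\RIG$ is the only attribution method on $M$ satisfying \textbf{S}, \textbf{C} and \textbf{R}.
\end{theorem}

For a unit vector $e\in T_pM$, the Jacobi operator is the symmetric endomorphism $R_ey=R(y,e)e$, where $R$ is the curvature tensor. We call $e$ \emph{non-degenerate} if $R_e$ is invertible on $e^\perp$.

\begin{theorem}\label{thm:local}
Let $(M,g)$ be real-analytic of dimension $n\geq 3$, let $p\in M$, and let $\mathcal E\subset T_pM$ be a compact set of non-degenerate unit vectors. There is $\delta>0$ such that the following holds for all $o=\exp_p(\ell e)$ with $e\in\mathcal E$ and $0<\ell<\delta$. If an attribution method satisfies the axioms and is confined to the ball $B(p,\delta)$ at $(p,o)$, then it coincides with $\RIG$ at $(p,o)$.
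\end{theorem}

If no sectional curvature vanishes at $p$, we may take $\mathcal E$ to be the whole unit sphere. In general, by analyticity, almost every unit tangent vector of $M$ is non-degenerate as soon as one is.

\begin{remark}
There is no conflict with \cite[Theorem 2]{costanza}, which admits all paths. There a feature is transported along the path of the method, so the meaning of ``$F$ ignores $u$'' changes with the method. Axiom \textbf{S} fixes one meaning for all methods. This alone does not favour the geodesic: (\ref{eq:path}), with $u^p$ in place of $u$, satisfies \textbf{S} and \textbf{C} for every curve in $M_p$.
\end{remark}

\subsection{Reduction to a Linear System}
We fix a regular pair $(p,o)$, and identify $T_pM$ with $\R^n$ by an orthonormal basis $u_1,\dots,u_n$. A feature has two extensions,
\[
X_u\coloneqq u^p \ \text{ on } M_p, \qquad Y_u\coloneqq (P_{po}u)^o \ \text{ on } M_o,
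\]
which agree along $\gamma$.

\begin{definition}
A defect is a linear map $F\mapsto D_F$ from $C^\infty(M)$ to the trace-free quadratic forms on $T_pM$ such that, for some constant $c$ and compact sets $K\subset M_p$, $K'\subset M_o$,
\begin{equation}\label{eq:defect}
|D_F(u)|\leq c\,\min\big(\sup\nolimits_K|X_uF|,\ \sup\nolimits_{K'}|Y_uF|\big)\qquad\text{whenever } |u|=1 .
\end{equation}
\end{definition}

Adding a defect to RIG at $(p,o)$, and defining the method at $(o,p)$ by \textbf{R}, preserves the axioms. The next proposition is a converse. It uses Gleason's theorem \cite{gleason}: for $n\geq3$, a non-negative function on the unit sphere of $\R^n$ with the same sum over all orthonormal bases is the restriction of a quadratic form. By adding a constant, the same holds for bounded functions. We then linearise by differentiation, a standard device for Lipschitz maps \cite{benyamini}.

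\begin{proposition}\label{prop:defect}
Let $n\geq3$. If $A$ satisfies the axioms at $(p,o)$ and differs from $\RIG$ there, then a non-zero defect exists. Its sets $K$ and $K'$ can be taken to be those of $A$ for $(p,o)$ and $(o,p)$, each enlarged by the image of $\gamma$.
\end{proposition}
\begin{proof}
Put $E_F(u)=A_u(p,o,F)-\RIG_u(p,o,F)$. By \textbf{S} and \textbf{R}, we have $E_0=0$ and
\begin{equation}\label{eq:lip}
|E_F(u)-E_G(u)|\leq c\,\min\big(\sup\nolimits_K|X_u(F-G)|,\ \sup\nolimits_{K'}|Y_u(F-G)|\big).
\end{equation}
Thus $E_F$ is bounded on the unit sphere, and by \textbf{C} it sums to zero over every orthonormal basis. By Gleason's theorem it is a trace-free quadratic form. Replacing $E$ by $-E$ if necessary, choose $F_0$ and $u_0$ with $\eta\coloneqq E_{F_0}(u_0)>0$.

Let $V\subset C^\infty(M)$ be a finite-dimensional subspace containing $F_0$. The restriction of $E$ to $V$ is Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. At some point its derivative $D^V$ satisfies $D^V_{F_0}(u_0)\geq\eta/2$. Otherwise Fubini's theorem would give $E_{G+F_0}(u_0)-E_G(u_0)\leq\eta/2$ for almost all $G\in V$, and then by continuity for $G=0$, which is false. The map $D^V$ is linear on $V$, has trace-free values, and satisfies (\ref{eq:defect}) by (\ref{eq:lip}).

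Set $D^V_F=0$ for $F\notin V$. For each $F$, the forms $D^V_F$ lie in a compact set independent of $V$. By Tychonoff's theorem the net $(D^V)$, ordered by inclusion, has a pointwise convergent subnet. Its limit $D$ is a defect with $D_{F_0}(u_0)\geq\eta/2$. \qed
\end{proof}

It remains to show that defects vanish. By (\ref{eq:defect}) and the theorems of Hahn--Banach and Riesz, for each unit vector $u$ there are finite signed measures $\mu_u$ on $K$ and $\mu'_u$ on $K'$ with
\begin{equation}\label{eq:measures}
D_F(u)=\int X_uF\;\dd\mu_u=\int Y_uF\;\dd\mu'_u .
\end{equation}
For an $\R^n$-valued measure $J$ we write $J_u=\ip{J}{u}$. For both theorems we will show that $\mu_u=J_u$ and $\mu'_u=L_u$ for some such measures $J$ and $L$. Since $D_F$ is trace-free, they then satisfy
\begin{equation}\label{eq:system}
\int X_uF\;\dd J_u=\int Y_uF\;\dd L_u,\qquad \sum_{i=1}^n\int X_{u_i}F\;\dd J_{u_i}=0
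\end{equation}
for all $u$ and all test functions $F$. The first identity is quadratic in $u$, so (\ref{eq:system}) is a finite system of first-order differential equations for $(J,L)$.

For a covector $\xi$, define $a_\xi,b_\xi\in\R^n$ by $\ip{a_\xi}{u}=\xi(X_u)$ and $\ip{b_\xi}{u}=\xi(Y_u)$. We call $\xi$ \emph{oblique} if $a_\xi$ and $b_\xi$ are linearly independent and not orthogonal. In Euclidean space $X_u=Y_u$, so no covector is oblique.

\begin{lemma}\label{lem:holmgren}
Let $X_u$ and $Y_u$ be any real-analytic vector fields on an open subset of $\R^n$, depending linearly on $u$, and let the Radon measures $J,L$ solve (\ref{eq:system}). Let $\psi$ be smooth near a point $x$ of $\mathcal Z=\supp J\cup\supp L$. If $\psi|_{\mathcal Z}$ has a local maximum at $x$, then $\dd\psi_x$ is not oblique.
\end{lemma}
\begin{proof}
We use Holmgren's theorem: a distributional solution of a square first-order linear system with analytic coefficients, vanishing on one side of a smooth hypersurface near a point at whose conormal the principal symbol is invertible, vanishes near that point (\cite[Sect.~21]{treves}; see also \cite[Sect.~8.6]{hormander}). If there are more equations than unknowns, it suffices that the symbol be injective, as we may select a square subsystem.

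Suppose that $\xi=\dd\psi_x$ is oblique. A pair $(j,l)$ lies in the kernel of the symbol of (\ref{eq:system}) at $\xi$ when
\[
\ip{a_\xi}{u}\ip{j}{u}=\ip{b_\xi}{u}\ip{l}{u}\ \text{ for all }u,\qquad \ip{a_\xi}{j}=0 .
\]
By unique factorisation of polynomials, $j=sb_\xi$ and $l=sa_\xi$ for a scalar $s$. Then $s\ip{a_\xi}{b_\xi}=0$, so $s=0$ and the symbol is injective. Near $x$, the pair $(J,L)$ vanishes on $\{\psi>\psi(x)\}$. Hence it vanishes near $x$, contrary to $x\in\mathcal Z$. \qed
\end{proof}

\begin{lemma}\label{lem:line}
Let $W$ be an $\R^n$-valued measure on $\R^n$ with $\dv W=0$, whose support is a compact subset of the line $\R e$. Then $W=0$.
\end{lemma}
\begin{proof}
Testing against $\ip{x}{w}h(x)$, with $w\perp e$ and $h$ arbitrary, gives $\ip{W}{w}=0$. So $W=me$, where $\int\partial_eF\,\dd m=0$ for all smooth $F$. Every smooth function has the form $\partial_eF$, so $m=0$. \qed
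\end{proof}

\subsection{Spheres and Hyperbolic Spaces}
We rescale the metric so that the curvature is $\kappa=\pm1$. Let $e$ be the direction of $\gamma'(0)$. We write points of $\R^n$ as $x=te+y$ with $y\perp e$, and consider the involution
\[
\sigma(te+y)=\frac{-te+y}{t^2+|y|^2}
\]
of $\R^n\setminus\{0\}$. If a plane containing $\R e$ is identified with $\mathbb C$ so that $e=1$, then $\sigma(x)=-1/x$ on that plane.

\begin{lemma}\label{lem:charts}
There are charts $x$ on $M_p$ and $x'$ on $M_o$ in which $X_u$ and $Y_u$, respectively, equal $\partial_u$ times a positive function independent of $u$. On $M_p\cap M_o$ we have $x\neq0$ and $x'=\sigma(x)$. For $\kappa=1$, the chart $x$ maps $M_p\cap M_o$ onto $\R^n\setminus\{0\}$.
\end{lemma}
\begin{proof}
Let $z$ be the stereographic or Poincar\'e chart centred at $p$, in which $g=4|\dd z|^2/(1+\kappa|z|^2)^2$. The conformal factor is radial, so the radial covariant derivative of $\partial_u$ is proportional to $\partial_u$. Hence $X_u=\frac12(1+\kappa|z|^2)\partial_u$.

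Write $z(o)=\alpha e$ with $\alpha>0$, where $\alpha<1$ if $\kappa=-1$. Let $\tau$ be the transvection along $\gamma$ taking $o$ to $p$. Its differential at $o$ is $P_{op}$, so it carries $Y_u$ to $X_u$. Thus $Y_u$ has the required form in the chart $w=z\circ\tau$. On each plane containing $\R e$,
\[
w=\frac{z-\alpha}{1+\kappa\alpha z}=\frac{\kappa}{\alpha}-\frac{1+\kappa\alpha^2}{\alpha^2}\cdot\frac{1}{z+\kappa/\alpha}.
\]
We take $x=z+(\kappa/\alpha)e$ and $x'=\alpha^2(1+\kappa\alpha^2)^{-1}(w-(\kappa/\alpha)e)$. The point $x=0$ is the antipode of $o$ if $\kappa=1$, and lies outside the image of $M$ if $\kappa=-1$. \qed
\end{proof}

\begin{proposition}\label{prop:global}
On a sphere or hyperbolic space of dimension $n\geq3$, every defect is zero.
\end{proposition}
\begin{proof}
\emph{Step 1: the measures are linear in $u$.} We work in the chart $x$ and absorb the positive factor into $\mu_u$, so that $D_F(u)=\int\partial_uF\,\dd\mu_u$. Let $\xi\neq0$, and let the complex-valued $F$ equal $\exp(\mathrm i\ip{\xi}{x})$ near $K$. Then $D_F(u)=\mathrm i\ip{\xi}{u}\hat\mu_u(\xi)$. This quadratic form vanishes on $\xi^\perp$, so it is $\ip{\xi}{u}$ times a linear form. For fixed $u$, it follows that $\hat\mu_u(\xi)=\sum_i\ip{u}{u_i}\hat\mu_{u_i}(\xi)$ outside finitely many hyperplanes, and by continuity everywhere. Thus $\mu_u=J_u$ for a compactly supported $\R^n$-valued measure $J$. The same argument in the chart $x'$ gives a measure $J'$. Extending both by zero to $\R^n$, we have $\dv J=0$ on $\R^n$ and
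\begin{equation}\label{eq:inversion}
\int\partial_uF\;\dd J_u=\int\partial_u(F\circ\sigma)\;\dd J'_u,\qquad F\in C_c^\infty(\R^n\setminus\{0\}).
\end{equation}
We must show that $J=0$.

\emph{Step 2: a system in one chart.} Since $J$ vanishes near infinity, (\ref{eq:inversion}) gives Killing's equation $\partial_iJ'_j+\partial_jJ'_i=0$ on a punctured ball about $0$. There all second derivatives of $J'$ vanish, so $J'=k\,\dd x'$ for a Euclidean Killing field $k$. Subtracting $k\,\dd x'$ from $J'$ on all of $\R^n$ does not affect (\ref{eq:inversion}). On $\R^n\setminus\{0\}$ we put $L=|x|^2\sigma_*(J'-k\,\dd x')$, where each component is pushed forward as a measure. Both $J$ and $L$ vanish for large $|x|$.

Let $\zeta(x)=t+\mathrm i|y|$, and let $\theta\in[0,\pi]$ be its argument. Then $\dd\sigma_x=|x|^{-2}O_x$, where $O_x$ rotates the plane $\mathrm{span}(e,y)$ by $-2\theta$ and fixes its orthogonal complement. Equation (\ref{eq:inversion}) becomes
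\begin{equation}\label{eq:rotation}
\int\ip{\nabla F}{u}\;\dd J_u=\int\ip{O\nabla F}{u}\;\dd L_u .
\end{equation}
Together with $\dv J=0$, this is the system (\ref{eq:system}) for the analytic fields $\partial_u$ and $O^{-1}u$ on $\R^n\setminus\{0\}$. Here $a_\xi=\xi$ and $b_\xi=O\xi$. In particular, every non-zero $\xi\in\mathrm{span}(e,y)$ is oblique, unless $\theta$ is a multiple of $\pi/4$.

\emph{Step 3: the support lies on three cones and the axis.} Let $\mathcal Z$ be the support of $(J,L)$ in $\R^n\setminus\{0\}$. Let $S$ be one of the four open sectors $m\pi/4<\theta<(m+1)\pi/4$ of the upper half-plane. The set $\zeta(\mathcal Z)\cap S$ is bounded and closed in $S$. If it is non-empty, it therefore has a boundary point in $S$. Choose $\zeta_0\in S\setminus\zeta(\mathcal Z)$ closer to that point than to $\partial S$. Then $\psi=-|\zeta-\zeta_0|^2$ attains its maximum over $\mathcal Z$ at a point of $\zeta^{-1}(S)$. Its gradient there is non-zero and lies in $\mathrm{span}(e,y)$, contradicting Lemma \ref{lem:holmgren}.

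Hence $\mathcal Z$ lies in the union of the axis $\R e$ and the three cones $\{\theta=\theta_0\}$, for $\theta_0=\pi/4,\pi/2,3\pi/4$. These four sets are disjoint and closed in $\R^n\setminus\{0\}$, so the restriction of $(J,L)$ to each of them again solves the system there.

\emph{Step 4: the cones carry no mass.} Put $\hat x=x/|x|$. We first note that a radial measure $\hat x\,m$ on $\R^n\setminus\{0\}$ with bounded support and zero divergence vanishes. Indeed, for a test function $h$ on $\R^n\setminus\{0\}$, testing against $\int_0^{|x|}h(r\hat x)\,\dd r$, cut off outside a large ball, gives $\int h\,\dd m=0$.

In this step $J$ and $L$ denote the restrictions to one cone, with unit normal $\nu$. Let $j$ and $l$ be their densities with respect to $|J|+|L|$. Testing the system against $(\theta-\theta_0)h$ gives, almost everywhere,
\begin{equation}\label{eq:normal}
\ip{\nu}{u}\ip{j}{u}=\ip{O\nu}{u}\ip{l}{u}\ \text{ for all }u,\qquad\ip{\nu}{j}=0 .
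\end{equation}
If $\theta_0=\pi/4$ or $3\pi/4$, then $O\nu=\pm\hat x$. By unique factorisation $j$ is a multiple of $\hat x$, and so $J=0$.

If $\theta_0=\pi/2$, then $\nu=\pm e$ and $O\nu=-\nu$, so (\ref{eq:normal}) gives $L=-J$. Moreover $\Id+O=2\Pi$, where $\Pi$ is the orthogonal projection onto $\mathrm{span}(e,x)^\perp$. Polarising (\ref{eq:rotation}) in $u$, we obtain
\begin{equation}\label{eq:polar}
\int(\Pi\nabla F)_i\;\dd J_k+\int(\Pi\nabla F)_k\;\dd J_i=0,\qquad 1\leq i,k\leq n .
\end{equation}
Taking the trace gives $\dv(\Pi J)=0$. The measure $J-\Pi J$ is therefore divergence-free, and it is radial since $\ip{J}{e}=0$. Hence $J=\Pi J$. Now let $V$ be a test vector field. As $\Pi x=0$ and $\tr\,\Pi=n-2$,
\[
\sum_i\big(\Pi\nabla(x_iV_k+x_kV_i)\big)_i=(n-2)V_k+(\Pi V)_k+x_k\,\tr(\Pi\,\dd V).
\]
Put $F=x_iV_k+x_kV_i$ in (\ref{eq:polar}) and sum over $i$ and $k$. Using $J=\Pi J$, we get $(n-1)\int\ip{V}{\dd J}=0$. So $J=0$ on this cone as well.

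The original measure $J$ is thus supported on $\R e$. By Lemma \ref{lem:line} it vanishes, and so does $D$. \qed
\end{proof}

Propositions \ref{prop:defect} and \ref{prop:global} prove Theorem \ref{thm:global}.

\begin{remark}
On these spaces, linearity and isometry invariance are therefore consequences of \textbf{S}, \textbf{C} and \textbf{R}. The axioms also determine the eigenvalue attributions of \cite[Sect.~3.2]{costanza}. With $v=\int_0^1P_{p\gamma(t)}^{-1}\nabla F\,\dd t$, the form (\ref{eq:rig}) is $-g(u,\gamma'(0))\,g(u,v)$. Its eigenvalues are $\frac12\big(F(p)-F(o)\pm|\gamma'(0)|\,|v|\big)$ and $n-2$ zeros.
\end{remark}

\subsection{Manifolds of Variable Curvature}
In general no chart straightens all the fields $X_u$, and the Fourier argument of Step 1 is unavailable. Linearity of $\mu_u$ in $u$ is then a problem of tensor tomography along the integral curves of these fields. We solve it in small balls with an energy identity of Pestov type \cite{pestov}, applied after removing low spherical harmonics as in \cite{psu}. Scalar ray transforms along general families of curves are studied in \cite{fsu}. We give a full proof, since our curves are not geodesics of $g$ and our data are measures.

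\begin{lemma}\label{lem:pestov}
There are $k\in\mathbb N$ and $\varepsilon>0$, depending only on $n$, with the following property. Let $X_1,\dots,X_n$ be smooth vector fields on $\R^n$ such that each $X_i-\partial_i$ has compact support and $C^k$ norm at most $\varepsilon$. Put $X_u=\sum_iu^iX_i$, where $u^i$ are the coordinates of $u$. Let $\mu_u$, for $u\in S^{n-1}$, be finite signed measures on the closed unit ball $B$. If $u\mapsto\int X_uF\,\dd\mu_u$ is a quadratic form for every smooth $F$, then $\mu_u$ is linear in $u$.
\end{lemma}
\begin{proof}
Let $s=n+5$ and $k=3s+1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the Sobolev space $H^{-s}(\R^n)$, and $C$ for constants depending only on $n$. Let $Z_i=-X_i-\dv X_i$ be the transpose of $X_i$, acting on distributions, and let $Z_u=\sum_iu^iZ_i$. By polarisation, $Z_u\mu_u=\sum u^iu^jD_{ij}$ for distributions $D_{ij}$ of order at most one supported in $B$. In particular $D_{ij}\in H^{-n-1}$.

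\emph{Transport.} Let $\Phi^u_t$ be the flow of $X_u$. Fix a cut-off $\chi$, equal to $1$ near $B$ and supported in the open ball of radius $2$, and put
\[
T_uF=\chi\int_0^8(\chi F)\circ\Phi^u_{-t}\;\dd t .
\]
For small $\varepsilon$ we have $\ip{X_u}{u}\geq1/2$, so $\Phi^u_{-8}$ moves $\supp\chi$ off itself. Hence $X_uT_uF=F$ near $B$, and $h(F)=(Z_uh)(T_uF)$ for every distribution $h$ supported in $B$. As $T_u$ has norm at most $C$ on $H^s$,
\begin{equation}\label{eq:poincare}
\|h\|\leq C\|Z_uh\|\qquad\text{if }\supp h\subset B .
\end{equation}
Likewise $\mu_u(F)=\sum u^iu^jD_{ij}(T_uF)$. The derivatives of $T_u$ in $u$ of order at most two are uniformly bounded from $H^{n+3}$ to $H^{n+1}$. So $u\mapsto\mu_u$ is a $C^1$ map into $H^{-n-3}=H^{2-s}$.

\emph{Commutators.} The adjoint of $Z_i$ in $H^{-s}$ is $(1-\Delta)^sX_i(1-\Delta)^{-s}=-Z_i+B_i$, where
\[
B_i=-\dv X_i+[(1-\Delta)^s,X_i]\,(1-\Delta)^{-s}.
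\]
The commutator here is a differential operator of order at most $2s$, whose coefficients have $C^s$ norm at most $C\varepsilon$. So $B_i$ has norm at most $C\varepsilon$ on $H^{-s}$. Similarly, $[Z_i,Z_j]$ and $Z_i+\partial_i$ have norm at most $C\varepsilon$ from $H^{1-s}$ to $H^{-s}$. Let $a,b\in H^{2-s}$ be supported in $B$. For small $\varepsilon$, the last bound and (\ref{eq:poincare}) give $\|b\|_{H^{1-s}}\leq C\sum_m\|Z_mb\|$. Therefore
\begin{align}
|(Z_ja,Z_ib)-(Z_ia,Z_jb)|&=|(a,([Z_i,Z_j]+B_jZ_i-B_iZ_j)b)|\notag\\
&\leq C\varepsilon\,\|a\|\sum\nolimits_m\|Z_mb\| .\label{eq:swap}
\end{align}

\emph{Energy identity.} From now on, norms and inner products are those of $L^2(S^{n-1};H^{-s})$. Let $f$ be the function $u\mapsto\mu_u$ minus its orthogonal projection onto the linear functions of $u$. Its values are supported in $B$, the function $q\coloneqq Z_uf$ is a quadratic form in $u$, and each $Z_if$ is orthogonal to all linear functions. Put $N^2=\sum_i\|Z_if\|^2$, so that $\|q\|\leq N$.

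Let $\nabla_i$ be the $i$-th Cartesian component of the gradient on $S^{n-1}$. Then $\nabla_iu^j=\delta_{ij}-u^iu^j$ and $\int\nabla_ih=(n-1)\int u^ih$. Since $\nabla_iq+2u^iq$ is linear in $u$, we have
\begin{equation}\label{eq:pairings}
\sum_i(\nabla_iq,Z_if)=-2\|q\|^2,\qquad \sum_i(\nabla_iZ_if,q)=(n+1)\|q\|^2,
\end{equation}
where the second identity follows from the first by integration by parts. Differentiating $q=Z_uf$ gives
\begin{equation}\label{eq:diff}
\nabla_iq=Z_u\nabla_if+Z_if-u^iq .
\end{equation}
As $q$ is a quadratic form, $\|\nabla_iq\|\leq C\|q\|$. So (\ref{eq:poincare}) and (\ref{eq:diff}) give $\|\nabla_if\|\leq CN$. Applying (\ref{eq:swap}) with $a=u^j\nabla_if$ and $b=f$, and summing over $i$ and $j$, yields
\[
\sum_i(Z_u\nabla_if,Z_if)=\sum_i(\nabla_iZ_if,q)+\rho,\qquad|\rho|\leq C\varepsilon N^2 .
\]
We now pair (\ref{eq:diff}) with $Z_if$, sum over $i$ and use (\ref{eq:pairings}). The result is
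\[
N^2+(n+2)\|q\|^2=-\rho\leq C\varepsilon N^2 .
\]
For small $\varepsilon$ this forces $N=0$. Then $q=0$, and $f=0$ by (\ref{eq:poincare}). \qed
\end{proof}

\begin{proposition}\label{prop:local}
In the setting of Theorem \ref{thm:local}, if $\delta$ is small enough, then every defect with $K,K'\subset B(p,\delta)$ is zero.
\end{proposition}
\begin{proof}
Take $\delta$ so small that $B(p,10\delta)$ lies in a strongly convex neighbourhood of $p$. Write $X_u$ in normal coordinates at $p$ and $Y_u$ in normal coordinates at $o$. Dilate the coordinates by $1/(2\delta)$, and multiply the fields by $2\delta$. Then $K$ and $K'$ lie in the respective unit balls. As $\delta\to0$, the fields converge to $\partial_u$ in $C^k$ on the ball of radius $3$, uniformly in $o$. After interpolating to $\partial_u$ outside the ball of radius $2$, Lemma \ref{lem:pestov} applies to both families in (\ref{eq:measures}). Thus $\mu_u=J_u$ and $\mu'_u=L_u$, where $(J,L)$ solves (\ref{eq:system}) and has compact support $\mathcal Z\subset B(p,\delta)$. The fields are analytic because the metric is.

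We return to undilated normal coordinates $x=te+y$ at $p$, with $y\perp e$ and $|x|<\delta$. At the point $x$ we have $Y_u=X_{Hu}$, where
\[
H=P_{px}^{-1}P_{ox}P_{po}\in O(T_pM)
\]
is the holonomy of the triangle with vertices $p,o,x$. It is smooth in $(\ell,t,y)$, and equals $\Id$ when $\ell=0$ and when $y=0$. By the standard expansion of holonomy around a small triangle, its mixed derivative in $\ell$ and $y$ at the origin is $y\mapsto\pm\frac12R(e,y)$, with a sign fixed by convention. Integrating the mixed derivative in $\ell$ and $y$ gives
\[
H=\Id\pm\tfrac{\ell}{2}R(e,y)+O(\ell\delta|y|),
\]
uniformly in $e$.

Consider $\psi(x)=\ip{R_ey}{y}$, whose differential is $2\ip{R_ey}{\cdot\,}$. In these coordinates $X_w=w+O(\delta|w|)$, and $R(e,y)e=-R_ey$. Therefore
\[
\dd\psi(Y_e-X_e)=\mp\ell\,|R_ey|^2+O(\ell\delta|y|^2).
\]
There is $c_0>0$ with $|R_ey|\geq c_0|y|$ for all $e\in\mathcal E$ and $y\perp e$. So for small $\delta$, the vectors $a=a_{\dd\psi}$ and $b=b_{\dd\psi}$ are distinct wherever $y\neq0$. Since $b=H^{-1}a$ and $H$ is close to $\Id$, they have equal length and positive inner product. Hence $\dd\psi$ and $-\dd\psi$ are oblique wherever $y\neq0$.

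Suppose that $\mathcal Z$ is non-empty. By Lemma \ref{lem:holmgren}, $\psi|_{\mathcal Z}$ can attain its maximum and its minimum only where $y=0$. So $\psi$ vanishes on $\mathcal Z$. Every point of $\mathcal Z$ is then a maximum, and it follows that $\mathcal Z\subset\R e$. By (\ref{eq:system}), the vector measure $\sum_iX_{u_i}J_{u_i}$ is divergence-free. It vanishes by Lemma \ref{lem:line}, so $J=0$ and $D=0$. \qed
\end{proof}

Since $\gamma$ lies in $B(p,\delta)$, Propositions \ref{prop:defect} and \ref{prop:local} prove Theorem \ref{thm:local}.

\subsection{Symmetric Spaces and the Role of the Hypotheses}
Symmetric spaces of rank at least two include products of spheres and hyperbolic spaces, and the positive definite matrices of size at least two with the affine-invariant metric. We show that their flats destroy uniqueness.

\begin{proposition}\label{prop:flat}
Let $M$ be a symmetric space of rank at least two, $(p,o)$ a regular pair, and $U$ a neighbourhood of $\gamma$. The defects with $K,K'\subset U$ form an infinite-dimensional space.
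\end{proposition}
\begin{proof}
The vector $v=\gamma'(0)$ lies in a plane $\mathfrak a\subset T_pM$ such that $R(\mathfrak a,\mathfrak a)=0$ and $\exp_p:\mathfrak a\to M$ is a totally geodesic isometric immersion \cite[Ch.~V]{helgason}. As $R$ is parallel, the pull-back of $TM$ to $\mathfrak a$ is flat. So parallel transport along curves in $\mathfrak a$ depends only on their endpoints. The segments joining a point near $v/2$ to $0$ and to $v$ are mapped to minimising geodesics. Hence $X_u=Y_u$ on the image of a small disc about $v/2$, which we may take to be embedded in $U\cap M_p\cap M_o$.

For every circle $\beta$ in this disc,
\begin{equation}\label{eq:loop}
D_F(u)=\oint_\beta (X_uF)\;g(X_u,\beta')\;\dd t
\end{equation}
satisfies (\ref{eq:defect}) and has trace $\oint_\beta\dd F=0$. Let $x_1,x_2$ be orthonormal coordinates on $\mathfrak a$, with first basis vector $u_1$. If $F=x_1x_2$ on the disc near $\beta$, then $D_F(u_1)=\oint_\beta x_2\,\dd x_1\neq0$. Disjoint circles thus give linearly independent defects. \qed
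\end{proof}

A symmetric space of rank one has nowhere vanishing sectional curvature, and is homogeneous. Theorem \ref{thm:local} and Proposition \ref{prop:flat} therefore give the following classification.

\begin{theorem}\label{thm:rank}
For a symmetric space $M$ of dimension $n\geq3$, the following are equivalent.
\begin{enumerate}
\item There is $\delta>0$ such that, at every regular pair $(p,o)$ at distance less than $\delta$, $\RIG$ is the only method that satisfies the axioms and is confined to $B(p,\delta)$.
\item $M$ has rank one.
\end{enumerate}
\end{theorem}

The restriction on the dimension is also necessary.

\begin{proposition}\label{prop:surface}
On a real-analytic surface, at every regular pair, some method other than $\RIG$ satisfies the axioms. It can be confined to any neighbourhood of $\gamma$.
\end{proposition}
\begin{proof}
The germs at $\gamma(1/2)$ of differential operators with analytic coefficients form a Noetherian domain, because the associated graded ring is a polynomial ring over the convergent power series. In a Noetherian domain, finitely many non-zero elements have a non-zero common left multiple \cite{goodearl}. So there are operators with
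\[
Q=Q_1X_{u_1}=Q_2X_{u_2}=Q_3Y_{u_1}=Q_4Y_{u_2}\neq0 .
\]
Choose a test function $h$ supported near $\gamma(1/2)$ for which $\Lambda(F)=\int h\,QF\,\dd\mathrm{vol}$ is not identically zero. Integration by parts gives $|\Lambda(F)|\leq c\sup_{\supp h}|ZF|$ for each of the four fields $Z$. Add $\Lambda$ to $\RIG_{\pm u_1}$, subtract it from $\RIG_{\pm u_2}$, and leave all other directions unchanged. Define the method at $(o,p)$ by \textbf{R}. Then \textbf{S} holds at both pairs. So does \textbf{C}, because an orthonormal basis of a plane contains one of $\pm u_1$ exactly when it contains one of $\pm u_2$. \qed
\end{proof}

\begin{remark}
In higher dimensions, the same construction shows that Completeness in a single basis would not suffice. Nor can any axiom be dropped from Theorem \ref{thm:global}. The method $A_u=(F(p)-F(o))/n$ violates only \textbf{S}, and $2\,\RIG$ violates only \textbf{C}. Finally, add the term (\ref{eq:loop}) to RIG at $(p,o)$ alone, for a round circle $\beta$ in the chart $x$ of Lemma \ref{lem:charts}. The conformal factors cancel, so this term is non-zero as in Proposition \ref{prop:flat}. The resulting method violates only \textbf{R}.
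\end{remark}

\section{Conclusion}
In this work, RIG was characterised by Sensitivity, Completeness and Reversal. These axioms admit every path in Euclidean space, but leave a single method on spheres and hyperbolic spaces of dimension at least three. On real-analytic manifolds they determine RIG locally in every non-degenerate direction, and among symmetric spaces local uniqueness is equivalent to rank one. Our results in variable curvature are local and use analyticity. We do not know whether Theorem \ref{thm:local} holds for smooth metrics, or whether Theorem \ref{thm:global} extends to all complete simply connected manifolds of negative curvature.

\end{document}
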